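# Replacing a nonlinear switching rule by a linear filter and linear thresholds: stabilization on compact sets when the linearization is stabilizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched equilibrium is a point where a convex combination of the vector fields of a switched system vanishes. Makarenkov (2018) proved that two subsystems with a common quadratic Lyapunov function can be globally stabilized to such a point by switching on a hyperplane. We determine what linear thresholds can achieve on compact sets when they are preceded by a linear time-invariant filter. We allow any finite number of $C^1$ subsystems, none of which has to be stable. We assume that the weights of the convex combination are positive and that the linearization at the switched equilibrium is stabilizable. We prove that if some nonlinear static or dynamic switching rule stabilizes the switched equilibrium on a compact set, in the sense of Filippov, then so does a linear filter followed by linear thresholds. The filter can be started at rest, except for two subsystems with equal weights. In that case a fixed nonzero initial state of the filter is sufficient and can be necessary. A planar example with two stable affine subsystems shows that the filter cannot be omitted. The filter depends on the compact set, and we do not estimate its order.

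**Keywords:** switched system, switched equilibrium, linear switching rule, sliding mode, semiglobal stabilization

**MSC:** 34H15, 93D15, 34A36

## 1. Introduction

Consider a switched system
$$\dot x=f^\sigma(x),\qquad x\in\mathbb R^n,\quad \sigma\in\{1,\dots,m\},\tag{1}$$
with $m\ge2$ and $f^i\in C^1(\mathbb R^n,\mathbb R^n)$, and a *switched equilibrium* $x_0$ with positive weights:
$$\sum_{i=1}^m\lambda_if^i(x_0)=0,\qquad \lambda_i>0,\qquad \sum_{i=1}^m\lambda_i=1.\tag{2}$$
For affine subsystems with a Hurwitz averaged matrix, Bolzern–Spinelli [2], building on Wicks et al [15], stabilize $x_0$ globally by the rule $\sigma=\arg\min_iV'(x)f^i(x)$. Here $V$ is a quadratic Lyapunov function of the averaged system, so the switching thresholds are quadrics. Makarenkov [11] showed that a hyperplane is enough for two, possibly nonlinear, subsystems if the fields $f^i(x)-f^i(x_0)$ have a common quadratic Lyapunov function. See also Sanders–Verghese [12] for passive circuits.

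Without such a function, linear thresholds are known to work locally (Hetel–Bernuau [6]). Global designs for certain singular averaged matrices are given by Egidio et al [4]. On large sets of initial conditions, linear feedback with a bounded input has been studied mainly for linear plants, see Lin–Saberi [10] and Hu–Lin [7].

These results raise the question of what is lost by insisting on linear thresholds. If the threshold is a hyperplane in the space of $x$, something is lost even for two stable affine subsystems in the plane (Example 4.1). We therefore let a linear time-invariant filter precede the thresholds. By a *linear rule* we mean
$$\dot z=Fz+G(x-x_0)+b^\sigma,\qquad \sigma=\arg\max_i\langle h_i,z\rangle,\tag{3}$$
where $F,G$ are constant matrices, $\sum\lambda_ib^i=0$, and the vectors $h_i$ are distinct. For $m=2$ the only nonlinear element of (3) is one comparator. We compare (3) with the general rules
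$$\dot z=\Phi^\sigma(x,z),\qquad\sigma=\Sigma(x,z),\tag{4}$$
where $\Phi^i\in C^1$, $\Sigma$ is measurable, and $z$ has any finite dimension, possibly zero.

Solutions are understood in the sense of Filippov [5]. Let $Q\ni x_0$ be compact. We say that a rule *stabilizes $x_0$ on $Q$* if $(x_0,0)$ is an asymptotically stable stationary point of the closed loop and attracts every solution that starts in $Q\times\{0\}$.

In this paper we prove that, when the linearization at $x_0$ is stabilizable, **rules (3) and rules (4) stabilize $x_0$ on exactly the same compact sets**. The only exception is the *balanced case*
$$m=2,\qquad\lambda_1=\lambda_2=1/2,$$
in which the linear filter may have to start from a fixed nonzero state. In particular, under these conditions global stabilization by any rule implies semiglobal stabilization by linear rules. We need no common Lyapunov function and no stability of the subsystems or of their average. The theorem does not contain that of [11], which is global and uses no filter.

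The proof borrows several ideas. The modulator of Section 2 is a form of the sigma-delta modulator used by Sira-Ramírez [13]. Filters in the switching function appear in Young–Özgüner [16]. Feeding a dead-zone signal back through a linear filter is the usual anti-windup structure [8]. Appeltant et al [1] and Stelzer et al [14] let one nonlinear element play the roles of many neurons in turn, using time-dependent masks, biases or gains supplied from outside. Our closed loop is autonomous and, outside the balanced case, the filter starts at its equilibrium. The biases must therefore be generated from the unknown initial state of (1). This is the main difficulty, and Lemmas 3.3 and 3.4 resolve it.

Section 2 describes the filter. Section 3 states and proves the main result. Section 4 applies it to affine systems with one stable subsystem and shows that neither the filter nor the exception can be removed. An auxiliary fact about Filippov solutions is proved in the Appendix.

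## 2. The idea of sigma-delta modulation

From now on $x_0=0$. Put
$$H=\Big\{u\in\mathbb R^m:\sum u_i=0\Big\},\qquad I=\{u\in H:u_i\ge-\lambda_i\ \text{for all }i\}.$$
The set $I$ is a simplex with vertices $u^i=\mathbf e_i-\lambda$, where the $\mathbf e_i$ are the standard basis vectors. Fix $\delta_0>0$ such that $I$ contains the ball $|u|\le2\delta_0$ of $H$. With $f=\sum\lambda_if^i$ and $g(x)u=\sum u_if^i(x)$, the convexification of (1) is
$$\dot x=f(x)+g(x)u,\qquad u\in I,\tag{5}$$
and subsystem $i$ corresponds to $u=u^i$. Our standing assumption is:

**(S)** The pair $(f'(0),g(0))$, with inputs in $H$, is stabilizable.

Let $\Pr$ be the nearest point projection of $H$ onto $I$, and let
$$D(v)=v-\Pr v$$
be the *dead zone*. It is 1-Lipschitz and vanishes on $I$.

Given a continuous signal $v(t)\in H$ and $\mu>0$, consider the modulator $\mu\dot s=v-s-u^\sigma$, $\sigma=\arg\max_is_i$, with $s\in H$. Its Filippov solutions satisfy, almost everywhere,
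$$\mu\dot s=v-s-u,\qquad u\in I,\qquad\langle s,u\rangle=\max_{u'\in I}\langle s,u'\rangle.\tag{6}$$

**Lemma 2.1.** *Solutions of (6) have the following properties.*

1. *If $s(0)=0$, then $|s(t)|\le\max_{[0,t]}|v|$. While $|v|\le\delta_0$, the norm $|s|$ decreases with speed at least $\delta_0/\mu$ until it vanishes.*
2. *If $s(t_0)=0$ and $v\in I$ on $[t_0,t_1]$, then $s=0$ on $[t_0,t_1]$ and $u=v$ almost everywhere there.*
3. *If $s(0)=0$, $v(0)\in I$ and $v$ is $M$-Lipschitz, then $|s-D(v)|\le\mu M$.*

**Proof. Part 1.** Since $\langle s,u\rangle\ge2\delta_0|s|$, we have $\mu\frac{d}{dt}|s|\le|v|-|s|-2\delta_0$ when $s\ne0$.

**Part 2.** If $v\in I$, then $\langle s,v-u\rangle\le0$, so $|s|$ does not increase.

**Part 3.** The error $e=s-D(v)$ satisfies
$$\mu\dot e=-e-(u-\Pr v)-\mu\tfrac{d}{dt}D(v).$$
Moreover, $\langle e,u-\Pr v\rangle=\langle s,u-\Pr v\rangle+\langle D(v),\Pr v-u\rangle\ge0$. Hence $\mu\frac d{dt}|e|\le-|e|+\mu M$ when $e\neq0$, and $e(0)=0$. ∎

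Our filter consists of the modulator and a bank of first order lags. Its state is $z=(s,\zeta_1,\dots,\zeta_N)\in H^{N+1}$:
$$\begin{aligned}
\mu\dot s&=v-s-u^\sigma,& v&=kx+\sum_{l=1}^N(\zeta_l+C_lx),\\
\dot\zeta_l&=-l(\zeta_l+C_lx)+W_ls,\quad& \sigma&=\arg\max_is_i .
\end{aligned}\tag{7}$$
Here $k,C_l,W_l$ are constant linear maps, so (7) has the form (3). The variables $y_l=\zeta_l+C_lx$ satisfy $\dot y_l=-ly_l+C_l\dot x+W_ls$. Therefore, if $x(0)=\xi$,
$$v=kx+\tilde\kappa\,\xi+\tilde a+\tilde\kappa*\dot x+\tilde W*s,\tag{8}$$
where $*$ denotes convolution over $[0,t]$ and
$$\tilde\kappa(t)=\sum_l e^{-lt}C_l,\qquad\tilde W(t)=\sum_l e^{-lt}W_l,\qquad\tilde a(t)=\sum_l e^{-lt}\zeta_l(0).$$

In the sliding mode $s=0$ the controller is linear. When $v$ leaves $I$, the nonlinear signal $s\approx D(v)$ enters the filter. We let this happen only during a short initial interval, on which $x$ hardly moves. During that interval the loop computes a prescribed nonlinear function of $\xi$. The filter stores the result and releases it during the sliding mode, as the correction that turns $kx$ into the desired control.

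## 3. The main result

Let $Q\ni0$ be compact. A *steering family* on $[0,T]$ is a continuous map $\xi\mapsto U_\xi$ from $Q$ to $L^1([0,T],I)$ such that $U_0=0$ and the solution $x_\xi$ of (5) with $u=U_\xi$, $x_\xi(0)=\xi$ exists on $[0,T]$. We call $Q$ *steerable* if for every $r>0$ there is a steering family, on some interval $[0,T]$, with $|x_\xi(T)|<r$ for all $\xi\in Q$.

**Theorem 3.1.** *Assume (2) and (S), and let $Q\ni x_0$ be compact. Outside the balanced case the following statements are equivalent.*

- *(a) Some rule (4) stabilizes $x_0$ on $Q$.*
- *(b) $Q$ is steerable.*
- *(c) Some linear rule (3) stabilizes $x_0$ on $Q$ and makes $(x_0,0)$ locally exponentially stable.*

*In the balanced case (a) implies (b), and (b) implies (c) with $Q\times\{0\}$ replaced by $Q\times\{z_0\}$ for a suitable fixed $z_0$.*

We prove more than (b)⇒(c), namely that the transient can be prescribed. By (S), choose $k$ such that $f'(0)+g(0)k$ is Hurwitz, and linear coordinates in which the symmetric part of this matrix is negative definite. Then there are $R,\gamma,C>0$ such that, for $|x|\le2R$ and $d\in H$,
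$$\begin{gathered}
\langle x,f(x)+g(x)(kx+d)\rangle\le-\gamma|x|^2+C|x||d|,\\
|f(x)+g(x)(kx+d)|\le C(|x|+|d|),\qquad|kx|\le\delta_0 .
\end{gathered}\tag{9}$$

**Theorem 3.2.** *Assume (2) and (S). Let $0<r\le R$ and $0<\varepsilon<1$, and let a steering family satisfy $|x_\xi(T)|<r$ for all $\xi\in Q$. Then there are a rule (7) and a vector $z_0$ such that the origin of the closed loop is locally exponentially stable, and every solution starting at $(\xi,z_0)$, $\xi\in Q$, tends to the origin and satisfies*
$$|x(t)-x_\xi(t)|<\varepsilon\ \ \text{for }t\le T,\qquad|x(t)|\le r\ \ \text{for }t\ge T.\tag{10}$$
*Outside the balanced case one can take $z_0=0$.*

The proof needs four lemmas. Fix a closed ball $\mathcal X$ that contains the 2-neighborhoods of $\{|x|\le R\}$ and of all trajectories $x_\xi$. Let $\Lambda\ge1$ bound $|f(x)+g(x)u|$ on $\mathcal X\times I$.

For $\tau>0$, let $\chi$ be the function that equals 1 on $[0,2\tau]$, equals 0 on $[3\tau,\infty)$ and is linear in between. A *$\tau$-correction* is a continuous map $\rho:[0,\infty)\times Q\to H$ that vanishes for $t\le2\tau$, for $t\ge T$, and for $\xi=0$. The first lemma identifies the signal that the filter has to produce.

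**Lemma 3.1.** *Under the assumptions of Theorem 3.2 there is $\delta^*>0$ such that, for all $\delta,\tau\in(0,\delta^*]$, some $\tau$-correction $\rho$ has the following property. Let $x$ solve (5) on $[0,t^*]$, where $t^*\ge2\tau$ and $x(0)=\xi\in Q$. Assume that $u=v$ almost everywhere on $[2\tau,t^*]$, where*
$$v(t)=kx(t)-\chi(t)k\xi+\rho(t,\xi)+d(t),\qquad|d(t)|\le3\delta.\tag{11}$$
*Then (10) holds up to time $t^*$, and $v(t)\in\operatorname{int}I$ for all $t\in[2\tau,t^*]$.*

**Proof.** Extend $U_\xi$ by zero to negative times and put
$$U(t,\xi)=\frac{1-h}{h}\int_{t-h}^tU_\xi(t')\,dt'.$$
This function is continuous, vanishes at $\xi=0$, and takes values in $(1-h)I$. Since $\{U_\xi\}$ is compact in $L^1$, we have $U(\cdot,\xi)\to U_\xi$ in $L^1$ uniformly in $\xi$ as $h\to0$. Fix $h$ so small that the corresponding solutions $\hat x_\xi$ satisfy $|\hat x_\xi-x_\xi|<\varepsilon/2$ and $|\hat x_\xi(T)|<r$.

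Let $\chi_1$ equal 1 up to time $T-\tau$, equal 0 from time $T$ on, and be linear in between. Define
$$\rho=(1-\chi)\chi_1\,(U-k\hat x_\xi),$$
extended by zero to $t>T$. On $[3\tau,T-\tau]$ we have $u=U+k(x-\hat x_\xi)+d$. The rest of $[0,T]$ has length $4\tau$, and the controls are bounded. Gronwall's inequality gives $x-\hat x_\xi=O(\tau+\delta)$ up to time $\min\{t^*,T\}$, uniformly in $\xi$. Consequently
$$v=\begin{cases}(1-\chi)U+O(\tau+\delta)&\text{on }[2\tau,T-\tau],\\ \chi_1U+(1-\chi_1)k\hat x_\xi+O(\tau+\delta)&\text{on }[T-\tau,T].\end{cases}$$
Since $|k\hat x_\xi|\le\delta_0$ near $t=T$, the main terms lie in a fixed compact subset of $\operatorname{int}I$. For small $\delta^*$ this proves the assertions for $t\le T$ and gives $|x(T)|<r$.

For $t\ge T$ we have $v=kx+d$. If $3C\delta<\gamma r$ and $3\delta<\delta_0$, then (9) shows that $x$ stays in the ball $|x|\le r$ and that $|v|<2\delta_0$. ∎

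Choose a point $p$ in the relative interior of each facet of $I$. For $m=2$ the facets are the two endpoints. There are $\varepsilon_0>0$ and, for each facet, a nonzero outward normal $\mathbf n$ such that
$$D(\Theta p)=(\Theta-1)^+\,\mathbf n\qquad\text{for }-\varepsilon_0\le\Theta\le1+\varepsilon_0,\tag{12}$$
where $y^+=\max\{y,0\}$. We call $(p,\mathbf n)$ a *facet pair*. Every vector of $H$ is a nonnegative combination of the $m$ normals.

**Lemma 3.2.** *Let $\rho$ be a $\tau$-correction and $\delta>0$. There is a function*
$$S(t,\xi,\theta,\varsigma)=\sum_{i=1}^qc_i\,(w_i\xi+\beta_i\theta+\varsigma)^+\,E(t-t_i)\,\mathbf n_i$$
*such that*
$$|S(t,\xi,1,0)-\rho(t,\xi)|\le\delta/2,\qquad S(t,0,\theta,\varsigma)=0\tag{13}$$
*for all $t\ge0$, $\xi\in Q$ and $\theta,\varsigma\in\mathbb R$. Here $c_i>0$, the $w_i$ are row vectors, $\beta_i\in\mathbb R$, $t_i\in(\tau/2,\tau)$, the $(p_i,\mathbf n_i)$ are facet pairs, and $E$ is a continuous scalar function with compact support in $(\tau,\infty)$.*

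**Proof. Step 1.** For $t\ge2\tau$, view $\rho$ as a continuous function of $(y,\xi)\in[0,1]\times Q$, where $y=e^{-(t-2\tau)}$. It vanishes at $y=0$ and $y=1$. Its Bernstein polynomial of a large degree $L$ approximates it uniformly. This polynomial also vanishes at $y=0,1$, and its coefficients are continuous in $\xi$ and vanish at $\xi=0$.

Let $E_0(t)=e^{-t}(1-e^{-t})^{L-1}$ for $t\ge0$ and $E_0(t)=0$ for $t<0$. On $t\ge0$, the functions $E_0,E_0',\dots,E_0^{(L-2)}$ are polynomials in $e^{-t}$ of degree at most $L$ that vanish at $0$ and $1$. Their orders of vanishing at $1$ are distinct, so they form a basis of the $(L-1)$-dimensional space of such polynomials. Each is uniformly continuous on $\mathbb R$, and hence is the uniform limit of the corresponding backward difference quotients of $E_0$.

It follows that $\rho$ is uniformly approximated by sums
$$\sum_{j=0}^{L-2}\psi_j(\xi)E_0(t-2\tau-jh),$$
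where $h>0$ is as small as we wish, $\psi_j:Q\to H$ is continuous, and $\psi_j(0)=0$. Take the times $3\tau/4+jh$, and let $E(t)$ be $E_0(t-5\tau/4)$ cut off continuously at a sufficiently large $t$.

**Step 2.** Linear combinations of the functions $(w\xi+\beta)^+$ are dense in $C(Q)$, see [9]. Since $\psi_j(0)=0$, we can approximate $\psi_j$ uniformly by sums of terms $d\,[(w\xi+\beta)^+-\beta^+]$ with $d\in H$. Replace each term by
$$d\,(w\xi+\beta\theta+\varsigma)^+-d\,(\beta\theta+\varsigma)^+,$$
and write $d$ and $-d$ as nonnegative combinations of the normals. This gives $S$. ∎

To evaluate $S$, the loop needs the constant input $\theta=1$, which a filter at rest does not have. The next lemma extracts this constant from the asymmetry of $I$, for all $\xi$ outside a small ball.

**Lemma 3.3.** *Outside the balanced case there is a linear functional $\ell$ on $H$ with the following property. For all $\varepsilon_1,\nu>0$ there are a continuous family of linear maps $\omega(y):\mathbb R^n\to H$, $y\in[0,1]$, with $\omega(0)=\omega(1)=0$, and measurable sets $Y_\xi\subset[0,1]$, $\xi\in Q$, such that*

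1. *$\left|\int_0^y\big[\ell\big(D(\omega(y')\xi)\big)-\mathbf 1_{Y_\xi}(y')\big]dy'\right|\le\varepsilon_1$ for all $y\in[0,1]$,*
2. *$\operatorname{meas}Y_\xi\ge1-\varepsilon_1$ if $|\xi|\ge\nu$,*
3. *$\left|\int_0^1D(\omega(y)\xi)\,dy\right|\le2$.*

**Proof.** Take $\bar v\in H$ with distinct coordinates. Let $i$ and $i'$ be the positions of the largest and the smallest one. For large $c>0$ we have $\Pr(c\bar v)=u^i$ and $\Pr(-c\bar v)=u^{i'}$. The function
$$\Psi(c)=\int_0^1D(c\sin(2\pi y)\bar v)\,dy=-\int_0^1\Pr(c\sin(2\pi y)\bar v)\,dy$$
is continuous, is bounded by $\sqrt2$, and vanishes near $c=0$. As $|c|\to\infty$ it tends to
$$-\tfrac12(u^i+u^{i'})=\lambda-\tfrac12(\mathbf e_i+\mathbf e_{i'}).$$
Since all weights are positive, this limit is zero only in the balanced case. Choose $\ell$ equal to 1 at the limit.

Put $P_\xi(y)=\xi_1+\xi_2y+\dots+\xi_ny^{n-1}$ and, for $M>0$,
$$c_\xi(y)=e^{M(1+y)}P_\xi(y),\qquad Y_\xi=\{y\in[0,1]:|c_\xi(y)|\ge1\}.$$
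We claim that, uniformly in $\xi$,
$$\int_0^1\big|\ell\big(\Psi(c_\xi(y))\big)-\mathbf 1_{Y_\xi}(y)\big|\,dy\to0\qquad\text{as }M\to\infty.\tag{14}$$
The integrand is uniformly bounded and vanishes if $\xi=0$. Given $\varepsilon_2>0$, there is $L>1$, independent of $M$ and $\xi$, with two properties. First, the integrand is at most $\varepsilon_2$ unless $1/L\le|c_\xi(y)|\le L$. Second, $|\xi|/L\le|P_\xi(y)|\le L|\xi|$ outside a set of measure at most $\varepsilon_2$. The second property follows from compactness of the unit sphere, since a nonzero polynomial has finitely many zeros.

If both pairs of inequalities hold, then $L^{-2}\le e^{M(1+y)}|\xi|\le L^2$. This confines $y$ to an interval of length $4\ln L/M$, which proves (14). If $|\xi|\ge\nu$ and $e^M\nu\ge L$, then also $\operatorname{meas}Y_\xi\ge1-\varepsilon_2$.

Fix a large $M$ and put $\omega(y)\xi=c_\xi(y)\sin(2\pi\Omega y)\,\bar v$ with an integer $\Omega$. By periodic averaging,
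$$\int_0^yD(\omega(y')\xi)\,dy'\to\int_0^y\Psi(c_\xi(y'))\,dy'\qquad\text{as }\Omega\to\infty,$$
uniformly on $[0,1]\times Q$. A large $\Omega$ gives all three properties. ∎

The next lemma is the core of the proof. We write $\|\cdot\|_1$ for the norm of $L^1(0,\infty)$.

**Lemma 3.4.** *Let $\rho$ be a $\tau$-correction and $0<\delta\le\delta_0/2$. There are $\delta_1\in(0,\delta]$ and continuous compactly supported functions $K(t):\mathbb R^n\to H$, $W(t):H\to H$ (both linear maps) and $a(t)\in H$, $t\ge0$, with the following properties.*

1. *$K$ and $a$ vanish at $t=0$ and for $t\ge\tau$, and $\Lambda\|K\|_1\le\delta_1/2$. Outside the balanced case $a=0$.*
2. *If $\xi\in Q$ and a continuous function $v:[0,2\tau]\to H$ satisfy*
$$|v-K\xi-a-W*D(v)|\le\delta_1\quad\text{on }[0,2\tau],\tag{15}$$
*then $|v|\le\delta_0$ on $[\tau,2\tau]$, and*
$$\Big|\int_0^\tau W(t-t')D(v(t'))\,dt'-\rho(t,\xi)\Big|\le\delta\quad\text{for all }t\ge\tau.\tag{16}$$

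**Proof.** We first exclude the balanced case. Take $S$ from Lemma 3.2. It is Lipschitz in $(\xi,\theta,\varsigma)$ uniformly in $t$. By (13) and $\rho(t,0)=0$, there is $\nu>0$ such that
$$|S(t,\xi,\theta,\varsigma)-\rho(t,\xi)|\le\delta/2\quad\text{for }|\xi|\le\nu\text{ and all }t,\theta,\varsigma.\tag{17}$$

We use two small parameters. The first is $\alpha$, with $\alpha^{-2}$ an integer. The second is $\eta$, which is chosen after $\alpha$. Constants in $O(\cdot)$ do not depend on $\alpha,\eta,t,\xi,v$. The symbol $o(1)$ refers to $\eta\to0$ with $\alpha$ fixed, uniformly in $t,\xi,v$. Put $\delta_1=\alpha^3$, take $\omega$ and $Y_\xi$ from Lemma 3.3 with $\varepsilon_1=\alpha^3$, and extend $\omega$ by zero.

**Step 1. The kernels.** Make $\alpha^{-2}$ copies of each term of $S$, and index all copies by $j=1,\dots,q\alpha^{-2}$. A copy $j$ of term $i$ inherits the data of that term, now denoted $c_j,w_j,\beta_j,p_j,\mathbf n_j$. It receives its own time $\hat t_j\in(\tau/2,\tau)$, with
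$$\sup_t|E(t-\hat t_j)-E(t-t_i)|\le\alpha.$$
Choose the numbers $\hat t_j$ linearly independent over $\mathbb Q$.

Let $\Pi_j$ be the trapezoidal function that equals 1 on $[\hat t_j,\hat t_j+c_j\eta]$ and has ramps of length $\alpha\eta$. Define the *windows*
$$J_j=[\hat t_j-\alpha\eta,\ \hat t_j+(c_j+2\alpha)\eta]=\operatorname{supp}\Pi_j+[0,\alpha\eta].$$
For small $\eta$ we have $\alpha\eta<\tau/2$, and the windows are disjoint and lie in $(\tau/2,\tau)$. Different unordered pairs have different sums $\hat t_j+\hat t_{j'}$, so for small $\eta$
$$\text{each }t\text{ lies in }J_j+J_{j'}\text{ for at most two ordered pairs }(j,j').\tag{18}$$
Put $a=0$ and
$$K(t)\xi=\omega\Big(\frac t{\alpha\eta}\Big)\xi+\alpha^2\sum_j\Pi_j(t)(w_j\xi)\,p_j,$$
$$B(t)=\sum_j(1+\alpha^2\beta_j)\Pi_j(t)\,p_j,\qquad W(t)v=\frac{\ell(v)}{\alpha\eta}B(t)+\frac{E(t)}\eta\,v.$$
Since $\|K\|_1=o(1)$, property 1 holds for small $\eta$. Now let $v$ satisfy (15).

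**Step 2. The interval $[0,\tau/2]$.** Here $W=0$. Hence $D(v)=0$ on $[\alpha\eta,\tau/2]$, and
$$D(v(\alpha\eta y))=D(\omega(y)\xi)+O(\alpha^3),\qquad y\in[0,1].\tag{19}$$

**Step 3. The interval $[\tau/2,\tau]$.** Since $W=0$ on $[0,\tau/2]$ and $E=0$ on $[0,\tau]$,
$$(W*D(v))(t)=\int_0^1\ell\big(D(v(\alpha\eta y))\big)B(t-\alpha\eta y)\,dy.$$
Outside the windows this expression and $K$ vanish, so $D(v)=0$ there.

For $t\in J_j$ we use (19), Lemma 3.3(1) and integration by parts. As $\Pi_j$ has total variation 2, we get $v=\Theta_jp_j+O(\alpha^3)$, where
$$\Theta_j(t)=(1+\alpha^2\beta_j)\theta_j(t)+\alpha^2\Pi_j(t)w_j\xi,\qquad\theta_j(t)=\int_{Y_\xi}\Pi_j(t-\alpha\eta y)\,dy.$$
Because $0\le\theta_j\le1$, the number $\Theta_j$ is within $O(\alpha^2)$ of $[0,1]$. By (12),
$$D(v)=(\Theta_j-1)^+\mathbf n_j+O(\alpha^3)=O(\alpha^2)\quad\text{on }J_j.\tag{20}$$
Put $\theta=\operatorname{meas}Y_\xi$ and $\varsigma=(\theta-1)/\alpha^2\le0$. On $[\hat t_j+\alpha\eta,\hat t_j+c_j\eta]$ we have $\Pi_j=1$ and $\theta_j=\theta$, so
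$$\Theta_j-1=\alpha^2(w_j\xi+\beta_j\theta+\varsigma).$$
The rest of $J_j$ has length $4\alpha\eta$. Therefore
$$\frac1\eta\int_{J_j}D(v)\,dt=\alpha^2c_j(w_j\xi+\beta_j\theta+\varsigma)^+\mathbf n_j+O(\alpha^3).\tag{21}$$

**Step 4. Proof of (16).** Let $t\ge\tau$. On $[0,\tau]$ the function $D(v)$ is supported in $[0,\alpha\eta]$ and the windows, and $W$ has two terms. So the integral in (16) has four parts.

- The interval $[0,\alpha\eta]$ and the term with $B$ give zero, since $t$ lies in no window.
- The interval $[0,\alpha\eta]$ and the term with $E$ give $\alpha E(t)\int_0^1D(v(\alpha\eta y))\,dy+o(1)$. This is $O(\alpha)+o(1)$ by (19) and Lemma 3.3(3).
- The windows and the term with $B$ give at most two nonzero summands, by (18). By (20), each is $(\alpha\eta)^{-1}O(\alpha^2\eta)=O(\alpha)$.
- The windows and the term with $E$ give $S(t,\xi,\theta,\varsigma)+O(\alpha)+o(1)$. This follows by multiplying (21) by $E(t-\hat t_j)$ and summing over the $q\alpha^{-2}$ copies.

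If $|\xi|\le\nu$, we apply (17). If $|\xi|\ge\nu$, Lemma 3.3(2) gives $|\theta-1|\le\alpha^3$ and $|\varsigma|\le\alpha$, and we apply (13). In both cases the left side of (16) is at most $\delta/2+O(\alpha)+o(1)$. Choosing first $\alpha$ and then $\eta$ small proves (16).

**Step 5. The interval $[\tau,2\tau]$.** Here $K$ and $\rho$ vanish. By (15), (16) and $\delta+\delta_1\le\delta_0$,
$$|v(t)|\le\delta_0+\max|W|\int_\tau^t|D(v)|\,dt'.$$
Since $|D(v)|\le(|v|-\delta_0)^+$, Gronwall's inequality gives $|v|\le\delta_0$.

**Step 6. The balanced case.** Delete the term with $\omega$ from $K$ and the term with $\ell$ from $W$, and put $a=B$. Then $D(v)=0$ on $[0,\tau/2]$, and Step 3 holds with $\theta_j=\Pi_j$, $\theta=1$, $\varsigma=0$. Only the last of the four parts in Step 4 is present, and Step 5 is unchanged. ∎

**Proof of Theorem 3.2.** Fix positive $\delta,\tau\le\delta^*$ with
$$\delta\le\delta_0/2,\qquad4\delta C(1+C/\gamma)\le1,\qquad2\tau\Lambda<1,\qquad3\tau\Lambda|k|\le\delta.$$
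Take $\rho$ from Lemma 3.1 and $K,W,a,\delta_1$ from Lemma 3.4. Put $\kappa=K-\chi k$, so that $\Lambda\|\kappa\|_1\le3\delta/2$.

**Step 1. The filter.** Let $\varepsilon'\in(0,1]$. Apply the Weierstrass theorem to $e^t\kappa$, $e^tW$ and $e^ta$ as functions of $e^{-t}\in[0,1]$. This gives coefficients $C_l,W_l,\zeta_l(0)$ for which the functions in (8) satisfy
$$|\tilde\kappa-\kappa|,\ |\tilde W-W|,\ |\tilde a-a|\le\varepsilon'e^{-t}.$$
If $a=0$ we take $\zeta_l(0)=0$. Together with $s(0)=0$, this defines $z_0$. We will choose $\varepsilon'$ and then $\mu$. Consider any Filippov solution starting at $(\xi,z_0)$ with $\xi\in Q$.

**Step 2. The start-up.** On $[0,2\tau]$ we have $x\in\mathcal X$ and $|\dot x|\le\Lambda$. By (8), Lemma 2.1(1) and Gronwall's inequality, $|v|$ and $|s|$ are bounded on this interval by a constant $M_1$ independent of $\varepsilon'$, $\mu$ and the solution. Differentiating (8) shows that $v$ has a Lipschitz constant $M_2$ there that depends on $\varepsilon'$ but not on $\mu$ or the solution. Since $\kappa(0)=-k$ and $a(0)=0$, we have $v(0)\in I$ for small $\varepsilon'$. Lemma 2.1(3) now gives $|s-D(v)|\le\mu M_2$ on $[0,2\tau]$.

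Choose $\varepsilon'$ and then $\mu$ so small that $\mu M_1\le\delta_0\tau$ and, for all $t\ge0$,
$$\begin{aligned}
&|(\tilde\kappa-\kappa)(t)\xi|+|(\tilde a-a)(t)|+\Lambda\|\tilde\kappa-\kappa\|_1\\
&\quad+\int_0^{\min\{t,2\tau\}}\big|\tilde W(t-t')s(t')-W(t-t')D(v(t'))\big|\,dt'\le\delta_1/2.
\end{aligned}\tag{22}$$
On $[0,2\tau]$ we have $kx-\chi k\xi-(\chi k)*\dot x=0$ and $|K*\dot x|\le\delta_1/2$. So (8) and (22) imply (15). By Lemma 3.4, estimate (16) holds and $|v|\le\delta_0$ on $[\tau,2\tau]$. By Lemma 2.1(1),(2), $s(2\tau)=0$.

**Step 3. The sliding mode.** Let $t^*\ge2\tau$ be the supremum of the times $t$ such that $s=0$ on $[2\tau,t]$ and $x\in\mathcal X$ on $[0,t]$. The filter is linear, so the solution cannot blow up while $x\in\mathcal X$.

Between $2\tau$ and $t^*$ we have $u=v$ almost everywhere. By (8), (16) and (22), the signal $v$ has the form (11) there, with
$$|d|\le\delta+\Lambda\|\kappa\|_1+\delta_1/2\le3\delta.$$
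If $t^*$ were finite, Lemma 3.1 would give $x(t^*)\in\operatorname{int}\mathcal X$ and $v(t^*)\in\operatorname{int}I$. By Lemma 2.1(2), this contradicts the definition of $t^*$. Hence $t^*=\infty$, and (10) holds.

**Step 4. Convergence.** For $t\ge T$ we have $u=kx+d$, and (8) shows that $d-\tilde\kappa*\dot x\to0$. Also $\|\tilde\kappa\|_1\le2\delta$. Let $\bar x$ and $\bar d$ be the upper limits of $|x|$ and $|d|$ as $t\to\infty$. Both are finite, and (9) gives
$$\bar x\le\frac C\gamma\bar d,\qquad\bar d\le2\delta C(\bar x+\bar d)\le\frac{\bar d}2.$$
Thus $x\to0$. By (7), every $\zeta_l$ tends to zero as well.

**Step 5. Local exponential stability.** The sliding motion $s=0$, $u=v$ is a $C^1$ system for $(x,\zeta)$. Its linearization satisfies the first two inequalities of (9) for all $x$, with $d=\sum_l e^{-lt}y_l(0)+\tilde\kappa*\dot x$. For the linearization, the maxima over any interval $[0,t]$ therefore obey
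$$\max|x|\le|x(0)|+\frac C\gamma\max|d|,\qquad\max|d|\le\sum_l|y_l(0)|+2\delta C(\max|x|+\max|d|).$$
So all its solutions are bounded, and the argument of Step 4 shows that they tend to zero. Hence the sliding motion is locally exponentially stable.

Near the origin of the closed loop, $|v|\le\delta_0$. By Lemma 2.1(1), $s$ vanishes within time $\mu|s(0)|/\delta_0$, during which $(x,\zeta)$ changes by $O(|s(0)|)$. After that the solution slides, by Lemma 2.1(2). This proves local exponential stability of the closed loop. ∎

**Proof of Theorem 3.1.** The implication (a)⇒(b) is Lemma 6.1 of the Appendix. Theorem 3.2 gives (b)⇒(c), including its balanced version. Finally, (c)⇒(a) holds because (3) is a special case of (4). ∎

## 4. Application to switched affine systems and two examples

Let $m=2$, and let $f^1,f^2$ be affine with matrices $A^1,A^2$. Put $A_\theta=(1-\theta)A^1+\theta A^2$. When $A_\theta$ is invertible, let $\bar x(\theta)$ be the zero of $(1-\theta)f^1+\theta f^2$, and put $B_\theta=f^2(\bar x(\theta))-f^1(\bar x(\theta))$.

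**Corollary 4.1.** *Let $A^1$ be Hurwitz and $\theta_0\in(0,1)$. Assume that $A_\theta$ is invertible and $(A_\theta,B_\theta)$ is stabilizable for all $\theta\in(0,\theta_0]$. Then, for every compact $Q$ containing $x_0=\bar x(\theta_0)$, some linear rule (3) stabilizes $x_0$ on $Q$. If $\theta_0=1/2$, we allow the filter to start from a fixed nonzero state.*

Neither $A^2$ nor the averaged matrix $A_{\theta_0}$ has to be Hurwitz. The proof uses quasi-static deformation along the curve of equilibria, as in Coron–Trélat [3].

**Proof.** We show that $Q$ is steerable. Choose $\theta_1\in(0,\theta_0)$ with $A_{\theta_1}$ Hurwitz. For $\theta\in[\theta_1,\theta_0]$, let $k_\theta$ be the linear quadratic gain for $(A_\theta,B_\theta)$ with state weight $(\theta-\theta_1)\mathrm{Id}$ and input weight 1. Then $A_\theta+B_\theta k_\theta$ is Hurwitz and $k_{\theta_1}=0$. The gain is smooth in $\theta$, by the implicit function theorem applied to the Riccati equation.

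Given a Lipschitz function $\vartheta(t)\in[\theta_1,\theta_0]$, put $e=x-\bar x(\vartheta)$. Give $f^2$ the weight $\vartheta+k_\vartheta e$, truncated to $[0,1]$. For small $e$ the truncation is inactive, and
$$\dot e=(A_\vartheta+B_\vartheta k_\vartheta)e+O(|e|^2)+O(|\dot\vartheta|).$$
Let $P_\theta$ be a smooth family of Lyapunov matrices of $A_\theta+B_\theta k_\theta$. Then $V=e^TP_\vartheta e$ satisfies $\dot V\le-cV+O(|\dot\vartheta|)$ for small $e$, with some $c>0$. Hence there is $\nu>0$ with the following property. For every $r>0$ there is $T_r$ such that, if $\vartheta$ is slow enough and $|e(t_0)|\le\nu$, then $|e(t)|<r$ for all $t\ge t_0+T_r$.

Let $\vartheta^*$ move this slowly from $\theta_0$ to $\theta_1$, rest at $\theta_1$, return equally slowly, and rest at $\theta_0$ for time $T_r$. With $x_0=0$, use for the initial state $\xi$ the function
$$\vartheta=\theta_0+\min\{1,|\xi|/\nu\}(\vartheta^*-\theta_0).$$
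The resulting controls form a steering family.

If $|\xi|\le\nu$, then $|e(0)|\le\nu$, so the final state has norm less than $r$. If $|\xi|\ge\nu$, then $\vartheta=\vartheta^*$. The states at the beginning of the rest at $\theta_1$ form a bounded set, since the subsystems are affine. During this rest $\dot e=A_{\theta_1}e$ exactly. A sufficiently long rest gives $|e|\le\nu$ for all these $\xi$, and again the final state has norm less than $r$. Theorem 3.1 now applies. ∎

**Example 4.1 (the filter cannot be omitted).** Let
$$f^1(x)=\begin{pmatrix}2&2\\-8&-4\end{pmatrix}x+\begin{pmatrix}0\\2\end{pmatrix},\qquad f^2(x)=\begin{pmatrix}1&-3\\12&-2\end{pmatrix}x-\begin{pmatrix}0\\1\end{pmatrix}.$$
The origin is a switched equilibrium with $\lambda=(1/3,2/3)$. Both matrices and their weighted average are Hurwitz. The rule of [2] stabilizes the origin globally, so Theorem 3.1 gives a linear rule (3) on every compact set containing the origin.

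Suppose that a static rule with a straight threshold does the same on a set containing the equilibria $(1/2,-1/2)$ of $f^1$ and $(3/34,1/34)$ of $f^2$. The threshold must pass through the origin. So the rule selects $f^1$ where $\langle h,x\rangle>0$ and $f^2$ where $\langle h,x\rangle<0$, for some $h\neq0$.

Neither equilibrium may be stationary for the closed loop. This forces $h_1<h_2$ and $3h_1+h_2>0$, and hence $h_2>0$. But then $\frac d{dt}\langle h,x\rangle=2h_2+O(|x|)$ on the side $\langle h,x\rangle>0$, and the origin is unstable. In particular, the common Lyapunov function in the theorem of [11] cannot be replaced by stability of the subsystems and of their average.

**Example 4.2 (the balanced case is a true exception).** Consider the two subsystems
$$\dot x_1=-x_1,\qquad\dot x_2=x_2+\beta(x_1)\pm1,$$
where $\beta$ is smooth, even, supported in $1\le|x_1|\le2$, and $\int_1^2\beta=4$. The origin is a balanced switched equilibrium, and (S) holds. The smooth function
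$$y=x_2+\frac1{x_1}\int_0^{x_1}\beta(x')\,dx'$$
satisfies $\dot y=y\pm1$. Choosing the sign opposite to that of $y$ makes the origin asymptotically stable and attracts the region $|y|<1$. This region contains $Q=\{0,(8,0),(-8,0)\}$, because $y=1/2$ at the last two points. So (a) holds.

For a linear rule (3) we have $b^1=-b^2$. The closed loop is therefore symmetric under $(x,z)\mapsto(-x,-z)$ as long as $|x_1|\ge2$. If $z(0)=0$, there are solutions from $(8,0)$ and $(-8,0)$ that reach opposite points $\pm(2,x_2)$ at time $\ln4$. At these points $y=2\pm x_2$. One of the two solutions has $y\ge2$ and is unbounded afterwards. So (c) fails for a filter started at rest.

## 5. Conclusions

For a switched equilibrium with positive weights and a stabilizable linearization, nonlinear switching rules have no advantage over linear filters with linear thresholds as far as stabilization on compact sets is concerned. Outside the balanced case, both succeed exactly on the steerable sets. In the balanced case the linear filter may need a nonzero initial state. By Theorem 3.2, a linear rule can also follow, to any accuracy, any steering family that ends close enough to the equilibrium.

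These are existence results. The filter reads the initial state from its start-up transient and reproduces the nonlinear part of the control in open loop. Its order and gains may be very large, and we claim no robustness margin. We leave open how small the order can be, and which systems admit one linear rule (3) that stabilizes the closed loop globally.

## 6. Appendix: from a stabilizing rule to a steering family

We use two facts from [5, §§7–8]. Let $\dot X\in\mathcal K(X)$ be the Filippov inclusion of a measurable, locally bounded vector field. Assume that all solutions starting in a compact set $Z$ exist on $[0,T]$.

- These solutions form a compact subset of $C([0,T])$.
- For every $\varepsilon>0$ there is $h>0$ such that every solution of $\dot X\in\overline{\mathrm{co}}\,\mathcal K(X+h\mathbb B)+h\mathbb B$ starting in $Z$ extends to $[0,T]$ and stays within $\varepsilon$ of one of them. Here $\mathbb B$ is the closed unit ball.

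**Lemma 6.1.** *If a rule (4) stabilizes $x_0=0$ on $Q$, then $Q$ is steerable.*

**Proof.** Write $X=(x,z)$ and fix $r>0$.

**Step 1.** By stability there is an open ball about the origin from which solutions never leave $|X|<r/2$. All solutions from $Q\times\{0\}$ enter this ball by a common time $T>0$. Otherwise compactness and a diagonal argument would give a solution that never enters it. So all of them satisfy $|X(T)|<r/2$.

Since $f(0)=0$, there is $r_1>0$ such that solutions of $\dot x=f(x)$ starting in $|x|<r_1$ stay in $|x|<r$ for time $T$. By stability there is $\nu>0$ such that closed-loop solutions with $|X(0)|\le\nu$ stay in $|X|<r_1/2$.

**Step 2.** Mollify the map $X\mapsto u^{\Sigma(X)}$ to obtain a smooth map $\hat u$ with values in $I$. Let $X_\xi$ be the solution of
$$\dot X=\sum_i(\lambda_i+\hat u_i(X))\,\big(f^i(x),\Phi^i(X)\big),\qquad X(0)=(\xi,0).$$
Apply the second fact above to $Q\times\{0\}$ and to its part with $|\xi|\le\nu$. If the support of the mollifier is small enough, then $X_\xi$ exists on $[0,T]$ and $|X_\xi(T)|<r$ for all $\xi\in Q$. Moreover, $|X_\xi|<r_1$ on $[0,T]$ when $|\xi|\le\nu$.

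**Step 3.** Put $U_\xi(t)=\hat u(X_\xi(t))$ for $t<T\min\{1,|\xi|/\nu\}$, and $U_\xi(t)=0$ afterwards. This family is continuous in $L^1$, and $U_0=0$. If $|\xi|\ge\nu$, then $|x_\xi(T)|\le|X_\xi(T)|<r$. If $|\xi|<\nu$, the control is switched off at a point with $|x|<r_1$, so again $|x_\xi(T)|<r$. ∎
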